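# Density Shift Is Asymptotically Size Shift for Local Routing Policies with Sampled Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned routing solvers lose accuracy when the customer distribution changes, and group distributionally robust optimization (DRO) across clients has been proposed as a remedy. We determine what such reweighting can gain on large instances, for a class of autoregressive policies for capacitated vehicle routing (CVRP) and the traveling salesperson problem (TSP). These policies build a solution in bounded pieces, read bounded nearest-neighbor windows, and sample the start of each piece from a softmax with bounded logits. The network must be invariant under rotations and translations and Lipschitz in the depot direction, and is otherwise arbitrary.

Let $n$ customers be drawn independently from a density $f$ of bounded support, with a fixed demand law and capacity. We prove that, as $n\to\infty$, the normalized cost of a policy is an explicit average of its own normalized costs on *uniform* instances of sizes $nf(z)$. The error vanishes uniformly over the class. For scale-invariant policies, all clients therefore share one limiting objective, and DRO at any temperature asymptotically gains nothing over training on a single client. With large enough windows, near-best policies for uniform instances of one fixed size are asymptotically near-optimal for every such density.

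At finite sizes, for equicontinuous scale-invariant CVRP policies, a density at Kullback–Leibler divergence $D$ from uniform causes an $\varepsilon$-deviation in at most $O_\varepsilon(1+D)$ octaves of $n$. Linear dependence on $D$ is necessary. Global attention and single-walk TSP decoders are not covered.

## 1 Introduction

Neural combinatorial optimization (NCO) learns a policy that constructs a solution step by step [Kool et al., 2019]. Such policies often degrade when customer locations follow a new distribution, and also when the number of customers changes. These are usually treated as two separate problems [Zhou et al., 2023].

For the first problem, Hamada et al. [2026] let clients with private distributions train a shared policy by KL-regularized group DRO. They prove convergence to stationary points. In their CVRP experiments, however, the method gives no significant worst-group gain over empirical risk minimization (ERM). They leave the behavior of other architectures open and suggest that robustness may have to come from the architecture. This raises a question that precedes the choice of optimizer: when do clients with different customer distributions have different objectives at all?

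Two obstacles stand in the way. **Challenge 1: a change of measure is exponentially expensive.** Two distinct customer densities give instance laws that become mutually singular as $n$ grows. Bounds based on a divergence between instance laws are therefore vacuous. **Challenge 2: a local network does not obviously give a local solver.** Each decision changes the inputs of later ones, and the nearest unserved customers move arbitrarily far away as decoding proceeds. In the TSP, feasibility also depends on which distant endpoints are already connected.

Our main observation is that sampled starts limit how fast information travels. When decoding is run in continuous time, each customer is read at a bounded rate, however long the nearest-neighbor links become. Disagreements between two runs thus grow at most exponentially in time, while the number of unserved customers decays exponentially. Balancing the two effects gives the following results for the *local policies* of Section 4.

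1. **Decomposition** (Theorem 1, Corollary 1). Every instance can be cut into blocks of at most $m$ customers so that decoding the blocks separately reproduces all but $O(nm^{-c})$ decisions, in expectation. No distributional assumption is needed.
2. **Density shift equals size shift** (Theorem 2). For independent customers with a density of bounded support, the normalized cost is asymptotically an average of normalized costs on uniform instances. For scale-invariant policies it converges to a number independent of the density.
3. **An entropy bound at finite sizes** (Theorem 3). For equicontinuous scale-invariant CVRP policies, the number of octaves of $n$ at which a density matters is at most linear in the divergence of a *single* customer's law from uniform. This is tight.
4. **Consequences for DRO** (Theorem 4, Section 6). On large instances with a common demand law, uniform groups of several sizes can replace clients whose density values lie in a known range. Under scale invariance, one size suffices for all densities, and the class contains near-optimal policies.

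## 2 Related work

**Generalization in NCO.** Restricting the decoder to nearby customers and normalizing what it sees improves transfer in experiments [Drakulic et al., 2023; Fang et al., 2024; Gao et al., 2024]. Irazusta Garmendia [2026] motivates scale-free features by noting that neighborhoods at different sizes differ mainly in scale, and Yi et al. [2026] study transfer from a single training distribution. Yehudai et al. [2021] relate size generalization of fixed-depth graph networks to local patterns. Our decoders make order $n$ dependent decisions, and we know of no earlier transfer theorem for them.

**Random routing.** The asymptotic optimum is known for the TSP [Beardwood et al., 1959] and for the CVRP with unsplit demands [Bramel et al., 1992]. Karp [1977] obtains near-optimal tours by partitioning and patching, and Theorem 4 adapts that idea. Frieze and Pegden [2016] show that a wide class of scale-free heuristics cannot be asymptotically exact unless P = NP.

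The closest mathematical work is by Penrose and Yukich [2002, 2003]. They prove limit laws for sequential packing with bounded interaction range, and integral formulas of the same shape as ours for functionals that stabilize. We establish the needed locality for decoders of unbounded range, uniformly over all networks. We use the graphical construction of Harris [1972]; Nguyen and Onak [2008] use a related idea to simulate randomized greedy algorithms locally. Theorem 3 borrows the summation of entropy over scales from Hochman and Shmerkin [2012].

**Group DRO.** Group DRO [Sagawa et al., 2020] was applied to routing by Jiang et al. [2022]. Federated versions are analyzed by Guo and Yang [2024] and Hamada et al. [2026]. Zhai et al. [2023] explain some failures of reweighting by the implicit bias of overparameterized training. Our mechanism is different: the population objectives themselves become proportional.

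## 3 Problem formulation

### 3.1 Instances and costs

An instance $X$ consists of $n$ customers in the plane. The depot is at the origin. We assume that no customer is at the depot and that all pairwise distances are distinct, as holds almost surely below. In random instances, positions are independent with a density $f$ of bounded support. CVRP demands are independent of each other and of the positions, with a fixed law on $(0,Q]$, where $Q$ is the capacity.

We treat three costs together. Each has an exponent $\alpha$ and a weight $\omega$.

| Cost | $\alpha$ | $\omega(z)$ |
|---|---|---|
| CVRP length | $1$ | $2\lvert z\rvert$ |
| CVRP detour | $1/2$ | $1$ |
| TSP length | $1/2$ | $1$ |

The *detour* of a route through $x_1,\dots,x_j$ is its length minus $\frac2j\sum_i|x_i|$, and the detour of a solution is the sum over its routes. With unit demands and all but $O(1)$ vehicles full, CVRP length equals $\frac2Q\sum_{x\in X}|x|+\text{detour}+O(1)$. The detour is then the part that a policy can influence. For the TSP we omit the closing edge, whose length is bounded.

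Let $L_{f,n}(\pi)$ be the expected cost of a policy $\pi$. Its normalized cost is

$$\bar L_{f,n}(\pi)=\frac{L_{f,n}(\pi)}{n^\alpha\int\omega f^\alpha}.$$

The *size profile* $J_\pi(N)$ is the normalized cost for $N$ uniform customers in $[0,1]^2$.

For the two length costs, the normalized expected optimum converges to a constant $H^\star>0$ that does not depend on $f$. For the TSP this is the theorem of Beardwood et al. [1959]. For the CVRP, $H^\star=\lim_jB_j/j$, where $B_j$ is the expected minimum number of vehicles needed to carry $j$ random demands [Bramel et al., 1992]. Thus $\bar L_{f,n}(\pi)/H^\star$ is asymptotically the ratio to the optimum.

### 3.2 Group objectives

Clients $g=1,\dots,G$ have densities $f_g$ and losses $L_g=L_{f_g,n}$. An *aggregator* is a function $\Phi:\mathbb R^G\to\mathbb R$ that is nondecreasing in each argument and satisfies $\Phi(L+t\mathbf 1)=\Phi(L)+t$. Examples are a single client's loss, the ERM objective $\sum_gp_gL_g$, the worst-group loss, and the KL-DRO objective $\lambda\log\sum_gp_ge^{L_g/\lambda}$.

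## 4 Algorithm

A partial CVRP solution is a set of completed routes. A customer is *active* if it is unserved, and decoding finishes when none is active.

A partial TSP solution is a set of disjoint paths, called *fragments*, that cover $X$. Initially all customers are isolated. A customer is *active* if its degree is below two, and decoding finishes when one fragment remains.

Fix integers $k\ge2$ and $R\ge1$. For $x\in U\subseteq X$, let $N(x,U)$ be the $k$ customers of $U\setminus\{x\}$ nearest to $x$, or all of them if there are fewer. Let $V(x,U)$ contain $x$ and every customer reachable from it in at most $R$ steps $y\to N(y,U)$.

When $U$ is the active set, $V(x,U)$ is the *window* of $x$, and $\bigcup_{y\in V(x,U)}V(y,X)$ is its *context*. The *view* of $x$ records the positions of the context customers and marks $x$ and its window. It also records:

- for the CVRP, the demands of the context customers and their unit vectors toward the depot, treated as separate inputs;
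- for the TSP, which window members are isolated and which pairs are the two ends of one fragment.

A *move* with *seed* $x$ uses only window members. In the CVRP it adds disjoint feasible routes, one of which serves $x$. In the TSP it adds edges, at least one of them at $x$, that keep the solution a union of disjoint paths. Since $k\ge2$, a TSP run is finished exactly when the window lies in one fragment, and a move exists otherwise. Each customer is a seed at most twice.

**Algorithm 1** Decoding with a policy $\pi=(w,P)$

> Start from the empty partial solution.
> **while** not finished **do**
> &emsp;Draw an active seed $x$ with probability proportional to $w(\text{view of }x)$.
> &emsp;Draw a move from $P(\cdot\mid\text{view of }x)$ and apply it.
> **end while**

**Assumption 1** (Locality). The maps $w$ and $P$ are measurable functions of the view.

**Assumption 2** (Sampled starts). For a fixed $\rho>0$, we have $\rho\le w\le1$.

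**Assumption 3** (Invariance). The maps $w$ and $P$ are invariant under translating the positions, and under rotating the positions and depot directions together. Changing each depot direction by at most $\delta$ changes $w$, and changes $P$ in total variation, by at most $\Lambda\delta$.

A policy satisfying these assumptions is *local*. The class of all local policies with given $k,R,\rho,\Lambda$ is $\mathcal P$. A policy is *scale-free* if it is also invariant under dilating the positions. These policies form the subclass $\mathcal P_0$.

**Practical considerations.** Take a customer-by-customer CVRP decoder with integer demands and capacity. Suppose it repeatedly moves to one of the $k_0$ nearest unserved customers or returns to the depot. Each of its routes is a move with $k=k_0+Q$ and $R=Q$. If the first customer of each route is sampled with local logits in $[-B,B]$, then Assumption 2 holds with $\rho=e^{-2B}$. The context allows a message-passing encoder with $R$ layers on the original nearest-neighbor graph. For the TSP, the class includes decoders that repeatedly sample an open endpoint and join it to a nearby one.

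## 5 Analysis

The constants $C$ and $c\in(0,1]$ depend only on $k,R,\rho$ unless stated otherwise. The value of $C$ may change between occurrences. Proofs are in Appendix A.

### 5.1 Decomposition of the decoder

Given a partition of $X$ into blocks, the *blockwise run* applies Algorithm 1 independently to each block, as an instance of its own. Let $\mathrm{cut}_K$ be the number of customers that have one of their $K$ nearest neighbors in $X$ in another block.

**Theorem 1** (Decomposition). *Under Assumptions 1–2, fix any instance, partition and integer $K\ge1$. The ordinary and blockwise runs can be coupled so that all but $M$ of their moves are paired off as identical moves, where*

$$\mathbb EM\le Cn\left(\frac{\mathrm{cut}_K}{n}+\frac1K\right)^{c}.\tag{1}$$

**Corollary 1.** *For every $m\ge1$, every instance has a partition into blocks of at most $m$ customers, not depending on the policy, for which $\mathbb EM\le Cnm^{-c/5}$. If the customers lie within distance $r_0$ of the depot, the expected CVRP lengths of the two runs differ by at most $Cr_0nm^{-c/5}$.*

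Per-customer CVRP length under any instance law is therefore approximately determined by performance on small pieces of the instances. This includes lattices and dependent customers.

### 5.2 Density shift equals size shift

Let $\sigma_f$ be the probability measure with density proportional to $\omega f^\alpha$.

**Theorem 2** (Shift identity). *For each of the three costs and every density $f$ of bounded support,*

$$\lim_{n\to\infty}\ \sup_{\pi\in\mathcal P}\left|\bar L_{f,n}(\pi)-\int J_\pi\big(\lceil nf(z)\rceil\big)\,\sigma_f(dz)\right|=0.\tag{2}$$

*Moreover, each $\pi\in\mathcal P_0$ has a number $H_\pi$, independent of $f$, such that*

$$\lim_{n\to\infty}\ \sup_{\pi\in\mathcal P_0}\big|\bar L_{f,n}(\pi)-H_\pi\big|=0.\tag{3}$$

The density need not be continuous or bounded. Because the convergence is uniform, the policy may depend on $n$ and on any training data.

**Proposition 1** (Slow variation). *For $\pi\in\mathcal P$ and $N\le N'$,*

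$$|J_\pi(N)-J_\pi(N')|\le C(1-N/N')^{c/4}.$$

### 5.3 Finite sizes

A density can have structure at arbitrarily fine scales, so the size at which (3) becomes accurate depends on $f$. The *number* of sizes at which it is inaccurate can still be bounded, on a logarithmic scale.

An *octave* is a set of sizes $\{n:2^i\le n<2^{i+1}\}$. Call $\Pi\subseteq\mathcal P_0$ *equicontinuous* if, at every view with distinct pairwise distances, $w$ and $P$ are continuous in the positions, uniformly over $\Pi$.

**Theorem 3** (Entropy bound). *Consider CVRP length with a fixed demand law, and let $\Pi\subseteq\mathcal P_0$ be equicontinuous. For each $\varepsilon>0$ there is a constant $C_{\varepsilon,\Pi}$ with the following property. If $f$ is any density on a unit square containing the depot, and $D=\int f\log f<\infty$, then*

$$\sup_{\pi\in\Pi}\left|\frac{L_{f,n}(\pi)}n-2H_\pi\int|z|f(z)\,dz\right|\le\varepsilon\tag{4}$$

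*for all $n$ outside at most $C_{\varepsilon,\Pi}(1+D)$ octaves.*

*Conversely, with unit demands and $Q=2$, there are a continuous scale-free policy and an $\varepsilon>0$ such that, for every $D\ge0$, some density with divergence $D$ violates (4) in at least $D/3-O(1)$ octaves.*

The divergence between the two instance laws is $nD$. Only $D$ enters the bound.

### 5.4 Near-optimal local policies

**Theorem 4.** *The class $\mathcal P_0$ contains a TSP policy with $H_\pi\le H^\star+C_0k^{-1/3}$, where $C_0$ is an absolute constant. For CVRP length, it contains a policy with $H_\pi\le B_{k+1}/(k+1)$. In both cases the bound tends to $H^\star$ as $k\to\infty$.*

## 6 Consequences for group DRO

Throughout this section the clients are fixed and $n\to\infty$.

**Uniform groups can replace client data.** Suppose all client densities take values in $\{0\}\cup[v_1,v_2]$, with $v_1>0$. For $\eta\in(0,1)$, put $N_i=\lceil nv_1(1+\eta)^i\rceil$ for those $i\ge0$ with $v_1(1+\eta)^i\le v_2$.

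**Corollary 2.** *Uniformly over $\pi\in\mathcal P$,*

$$\max_g\bar L_{f_g,n}(\pi)\le\max_iJ_\pi(N_i)+C\eta^{c/4}+o(1).$$

*Conversely, each $J_\pi(N_i)$ equals $\bar L_{f,n}(\pi)+o(1)$ for some density $f$ with values in the same range.*

A server that knows only $v_1$ and $v_2$ can thus control every such client with $O(1+\eta^{-1}\log(v_2/v_1))$ synthetic groups.

**Under scale invariance, the weights do not matter.**

**Corollary 3.** *Let $\Pi\subseteq\mathcal P_0$ be any family, such as a fixed architecture. Let $\Phi_n$ be any aggregators. Suppose $\hat\pi_n\in\Pi$ minimizes $\Phi_n(L_1,\dots,L_G)$ over $\Pi$ to within $o(n^\alpha)$. Then, for every density $f$ of bounded support,*

$$\bar L_{f,n}(\hat\pi_n)\le\inf_{\pi\in\Pi}\bar L_{f,n}(\pi)+o(1).$$

*This remains true if policy-independent constants are added to the $L_g$.*

The corollary covers ERM, single-client training, and KL-DRO at any temperatures $\lambda_n$. It applies to densities that no client holds, and it does not require $\Pi$ to contain a good policy.

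**Corollary 4.** *For TSP or CVRP length and any $\varepsilon>0$, there are $k$ and $N_0$ with the following property. If $\pi\in\mathcal P_0$ satisfies $J_\pi(N_0)\le\inf_{\pi'\in\mathcal P_0}J_{\pi'}(N_0)+\varepsilon$, then for every density of bounded support the limiting ratio of its expected length to the expected optimum is at most $1+4\varepsilon/H^\star$.*

**Where DRO does help.** Neither the common demand law nor the existence of densities can be dropped.

**Proposition 2.** *Allow two clients to have different demand laws, or allow one of them a singular location law. In either case there is a one-parameter family of scale-free CVRP policies for which, in the limit, ERM with weights $15:1$ has worst-client ratio $2$ to the optimum, while worst-group DRO has ratio $4/3$.*

## 7 Conclusion

For local policies with sampled starts, a change of customer density acts on large instances only through the local number of customers per unit area. Robustness to density therefore reduces to robustness to size, and scale invariance provides both. In this regime, real conflicts between clients must come from other sources, such as demands, capacities, or singular location patterns.

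**Limitations.** The exponent $c$ deteriorates rapidly with $k$, $R$ and $1/\rho$, so the bounds give no numerical guarantee at $n\le100$. The analysis excludes global attention, absolute coordinates, deterministic seed selection, routes that grow with $n$, and TSP decoders that extend one path from start to finish. In particular, it does not cover the Attention Model used by Hamada et al., and we do not claim that it explains their measurements. The results concern objectives and their minimizers. They do not show that a particular training algorithm finds a minimizer.

## A Additional Details and Proofs

### A.1 Two Geometric Lemmas

Put $A=\sum_{i=0}^R(6k)^i$. For $x\in U$, let $r(x)$ be the largest distance from $x$ to a member of $N(x,U)$, or zero if there is none. The *radius* of a move is $r(x)$ for its seed $x$, computed in the active set just before the move.

**Lemma A.1** (Bounded overlap). *For any point $z$, at most $6k$ customers $x\ne z$ of $U$ satisfy $|x-z|\le r(x)$. Hence each set $V(x,U)$ has at most $A$ members, and each customer lies in at most $A$ of these sets.*

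*Proof.* Split the plane into six half-open cones of angle $60^\circ$ at $z$. Suppose one cone contains $k+1$ such customers, and let $x$ be the one farthest from $z$. The other $k$ are strictly closer to $x$ than $z$ is, so $r(x)<|x-z|$, a contradiction. The neighbor graph thus has out-degree at most $k$ and in-degree at most $6k$, which gives the rest. □

The same proof works with any $K$ in place of $k$.

**Lemma A.2** (Few moves cost little). *Consider runs on instances of diameters $d_1,d_2,\dots$. Any $M$ of their moves have total radius, total TSP length and total detour at most $C\big(M\sum_bd_b^2\big)^{1/2}$. They contain at most $AM$ routes. If all customers are within $r_0$ of the depot, their total CVRP length is at most $2Ar_0M$.*

*Proof.* If $y\in N(x,U)$, then all of $\{x\}\cup N(x,U)$ lies within $2r(x)$ of $y$, so $r(y)\le2r(x)$. The window therefore lies within $2^Rr(x)$ of the seed. So the TSP length or detour of a move is at most $C$ times its radius.

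For $t\le d_b$, cover instance $b$ by $O(d_b^2/t^2)$ cells of diameter at most $t$. When a cell first hosts the seed of a move of radius above $t$, it contains at most $k$ active customers. It therefore hosts at most $2k$ such moves in all. No move in instance $b$ has radius above $d_b$. The total radius of any $M$ moves is thus at most

$$\int_0^\infty\min\Big\{M,\ Ct^{-2}\sum_bd_b^2\Big\}\,dt\le C\Big(M\sum_bd_b^2\Big)^{1/2}.$$

Finally, a move serves at most $A$ customers, and a route through $x_1,\dots,x_j$ has length at most $2\sum_i|x_i|$. □

A run has at most $2n$ moves, so $0\le J_\pi(N)\le C$.

### A.2 Proof of Theorem 1

Put $h=\mathrm{cut}_K/n+1/K$. Since $M\le4n$, we may assume $h<1$ and $K\ge k$. If $K\ge n$, then $h<1$ forces a single block and there is nothing to prove. So assume $K<n$.

**Step 1: the coupling.** Give each customer an independent Poisson clock of rate one. Attach two independent uniform marks to each ring. Both runs use the same clocks and marks.

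At a ring of $x$, a run makes a move if $x$ is active, its instance is unfinished, and the first mark is at most $w$. The second mark selects the move from $P$, using a fixed ordering of all moves. The moves in each instance then have the law of Algorithm 1, and different blocks are independent.

The *status* of a customer says whether it is active. For an active TSP customer it also names the other end of its fragment, which is the customer itself if it is isolated. Let $U_t$ and $U'_t$ be the active sets of the ordinary and blockwise runs. Let $\Delta_t$ be the set of customers whose statuses differ. Initially $\Delta_0=\emptyset$.

**Step 2: neighbors survive.** Fix a set of $K$ customers, and let $j_t$ count its members in $U_t$. A move deactivates only members of its window. By Lemma A.1, $j_t$ decreases at rate at most $Aj_t$, and by at most $A$ at a time. For $\varphi(j)=1/(j+2A)$,

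$$Aj\,[\varphi(j-A)-\varphi(j)]=\frac{A^2j}{(j+A)(j+2A)}\le A^2\varphi(j).$$

Thus $\mathbb E\varphi(j_t)\le e^{A^2t}/K$, and Markov's inequality gives $\Pr(j_t<k)\le(k+2A)e^{A^2t}/K$.

Call $y\in U_t$ *exposed* if $N(y,U_t)$ contains a customer from another block. An exposed customer is either counted in $\mathrm{cut}_K$ or has fewer than $k$ of its $K$ nearest neighbors active. The number $E_t$ of exposed customers therefore satisfies

$$\mathbb EE_t\le Cnh\,e^{A^2t}.\tag{5}$$

**Step 3: most views agree.** Write $b(y)$ for the block of $y$. Let $Z_t$ consist of:

- the customers in $\Delta_t$;
- the exposed customers;
- the customers whose current neighbor list, in either run, meets $\Delta_t$;
- the customers $y$ with $V(y,X)\ne V(y,b(y))$.

In the last case, $V(y,X)$ contains a customer counted in $\mathrm{cut}_K$. By Lemma A.1,

$$|Z_t|\le(1+12k)|\Delta_t|+E_t+A\,\mathrm{cut}_K.\tag{6}$$

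Take $y\in U_t\setminus Z_t$ and put $I=U_t\cap U'_t\cap b(y)$. Both lists $N(y,U_t)$ and $N(y,U'_t\cap b(y))$ lie in $I$. Hence both equal $N(y,I)$.

Call $x$ *safe* if it is inactive in both runs, or if $x\in U_t$ and $V(x,U_t)$ misses $Z_t$. At most $(A+1)|Z_t|$ customers are unsafe. An active safe customer has the same window, context and window statuses in both runs. Its views therefore agree, and so does whether its instance is finished.

At a safe ring the two runs consequently do the same thing. The statuses that change are those of window members and of the other ends of their fragments. Their new values are determined by the move and the old window statuses, so they agree. Hence $\Delta_t$ does not grow.

An unsafe ring produces at most two unpaired moves, each changing at most $2A$ statuses. If $Y_t$ counts unsafe rings up to time $t$, then $|\Delta_t|\le4AY_t$. By (5) and (6),

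$$\mathbb EY_t\le(A+1)\int_0^t\mathbb E|Z_s|\,ds\le C\int_0^t\mathbb EY_s\,ds+Cnh\,e^{A^2t}.$$

Grönwall's inequality gives $\mathbb EY_t\le C_1nh\,e^{C_1t}$, with $C_1$ depending only on $k$ and $R$.

**Step 4: few moves happen late.** A ring whose first mark is at most $\rho$ is always accepted while its customer is active in an unfinished instance. Two accepted rings deactivate the customer. So the probability of being active in an unfinished instance at time $t$ is at most $(1+\rho t)e^{-\rho t}\le2e^{-\rho t/2}$. Each such customer seeds at most two further moves. Adding both runs,

$$\mathbb EM\le2C_1nh\,e^{C_1t}+8n\,e^{-\rho t/2}.$$

Taking $t=\log(1/h)/(2C_1)$ proves (1) with $c=\min\{1/2,\ \rho/(4C_1)\}$. □

### A.3 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* We use the separator theorem of Miller et al. [1997]. If no point lies in more than $p$ of $j$ disks, then some circle meets $O(\sqrt{pj})$ of the disks and has at most $3j/4$ of them strictly on each side.

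Give each customer the closed disk reaching its $K$th nearest neighbor. By Lemma A.1 we may take $p=6K+1$. Remove the disks met by the circle, and recurse on each side until all parts have at most $m$ members. In a part of size $j$, charge each member $O(\sqrt{K/j})$. Sizes decrease geometrically, so $O(n\sqrt{K/m})$ customers are removed in all. Make each of them a block of its own.

The disks of a customer and of any of its $K$ nearest neighbors intersect. So a customer counted in $\mathrm{cut}_K$ was removed or has a removed neighbor. By Lemma A.1, $\mathrm{cut}_K=O(nK^{3/2}m^{-1/2})$. Take $K=\lceil m^{1/5}\rceil$, and apply Theorem 1 and Lemma A.2. □

*Proposition 1.* Put $\eta=1-N/N'>0$. Split $N'$ uniform customers into the first $N$ and the rest. Lemma A.1 gives $\mathrm{cut}_K\le7K\eta N'$. With $K=\lceil\eta^{-1/2}\rceil$, Theorem 1 gives $\mathbb EM\le CN'\eta^{c/2}$.

By Lemma A.2 and Jensen's inequality, the unpaired moves and the second block together have expected cost at most $C(N'\eta^{c/2})^\alpha$. Divide by $N'^\alpha$. Changing the normalization from $N'^\alpha$ to $N^\alpha$ adds at most $C\eta$, because $J_\pi$ is bounded. □

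### A.4 The Homogeneous Limit

A *frozen instance* has Poisson customers of intensity $\nu$ in a square, independent demands, and all depot directions equal to $-e$ for one unit vector $e$. Its *frozen cost* is:

- the number of routes, for CVRP length;
- the detour with every depot distance $|x|$ replaced by $\langle e,x\rangle$, for CVRP detour;
- the path length, for the TSP.

Let $\Psi_\pi(s,\nu,e)$ be the expected frozen cost on $[0,s]^2$, divided by $s^2\nu^\alpha$. The proofs of Theorem 1 and Lemma A.2 do not use how the depot directions arise, so they apply to frozen instances. In particular $|\Psi_\pi|\le C$.

Call a customer in a square block *insecure* if fewer than $K$ other customers are closer to it than the boundary of the square. Customers counted in $\mathrm{cut}_K$ are insecure. For a Poisson square with $u$ expected customers, write $u\,\iota_K(u)$ for the expected number of insecure ones. Separating those within $u^{-1/4}$ side lengths of the boundary gives

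$$\iota_K(u)\le4u^{-1/4}+\Pr\big(\mathrm{Poisson}(\pi\sqrt u)<K\big),\tag{7}$$

where $\pi$ denotes the circle constant. For fixed $K$, this tends to zero as $u\to\infty$. For $u\ge1$ and $K=\lceil\sqrt u\rceil$, it is at most $5u^{-1/4}$ by Chebyshev's inequality.

**Lemma A.3.** *For $\pi\in\mathcal P$ and $\nu>0$ there is a number $H_\pi(\nu)$ such that, for all $s$ and $e$,*

$$|\Psi_\pi(s,\nu,e)-H_\pi(\nu)|\le C\min\{1,(\nu s^2)^{-c/8}\}.$$

*If $\pi$ is scale-free, then $H_\pi(\nu)$ is a constant $H_\pi$.*

*Proof.* Fix a direction $e_0$ and suppose $u=\nu s^2\ge1$. Take the frozen instance on $[0,S]^2$ with direction $e_0$. Partition it by a grid of side $s$, rotated so that $e_0$ has the same orientation to the grid as $e$ has to the axes. By Assumption 3, each complete tile has expected frozen cost $s^2\nu^\alpha\Psi_\pi(s,\nu,e)$. As $S\to\infty$, incomplete tiles contribute $o(S^2)$ to the expected cost and to the expected cut.

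Apply Theorem 1 with $K=\lceil\sqrt u\rceil$. By (7) and Hölder's inequality, $\mathbb EM\le C\nu S^2(u^{-1/4}+o(1))^c$. The squared diameters in both runs sum to $O(S^2)$. Lemma A.2 therefore gives

$$\limsup_{S\to\infty}|\Psi_\pi(S,\nu,e_0)-\Psi_\pi(s,\nu,e)|\le Cu^{-c/8}.$$

Since $s$ can be arbitrarily large, $\Psi_\pi(S,\nu,e_0)$ converges as $S\to\infty$. Call its limit $H_\pi(\nu)$. The display proves the bound for $u\ge1$, and boundedness proves it for $u<1$. For a scale-free policy, $\Psi_\pi(s,\nu,e)=\Psi_\pi(s\sqrt\nu,1,e)$, so the limit does not depend on $\nu$. □

### A.5 Proof of Theorem 2

Here constants may also depend on the support of $f$. To obtain uniformity, let $\pi=\pi_n$ be an arbitrary sequence in $\mathcal P$. Fix $m$ and $K$, and partition the plane into squares of side $s=\sqrt{m/n}$. Let $f_s(z)$ be the average of $f$ on the square containing $z$. Then $f_s\to f$ almost everywhere and in $L^1$.

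**Step 1: one square.** Let $g_n(z)$ be the expected cost of the square containing $z$ in the blockwise run, divided by $n^\alpha s^2$. The blockwise run has expected cost $n^\alpha\int g_n$. Lemma A.2 gives $0\le g_n\le Cf_s^\alpha$.

Fix a Lebesgue point $z\ne0$ of $f$ with $f(z)>0$. Put $\nu_n=\lceil nf(z)\rceil$ and $e=z/|z|$. The number of customers in the square is binomial, with mean tending to $mf(z)$. Their conditional density is within $o(1)$ of uniform in $L^1$. So they are within $o(1)$ in total variation of a Poisson process of intensity $\nu_n$.

All depot directions in the square are within $O(s)$ of $-e$. With $j$ customers there are at most $2j$ moves. By Assumptions 2–3, freezing the directions changes the law of the run by $O(js)$ in total variation. Each route has length $2|z|+O(s)$, and its detour differs from the frozen detour by $O(s^2)$.

In either model the cost is at most $Cjs^{2-2\alpha}$, and $j$ has bounded second moment. These estimates therefore pass to expectations:

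$$g_n(z)-\omega(z)f(z)^\alpha\,\Psi_\pi(s,\nu_n,e)\to0.\tag{8}$$

In the same way, the expected number of insecure customers in the square, divided by $ns^2$, tends to $f(z)\iota_K(mf(z))$.

The quantity $g_n$ and this normalized count are bounded by $Cf_s^\alpha$ and $f_s$, respectively. So they tend to zero almost everywhere on $\{f=0\}$. They are also uniformly integrable and vanish outside a fixed bounded set, so both limits may be integrated over $z$.

**Step 2: all squares.** The squared diameters of the blocks sum to $O(1)$. By Theorem 1, Lemma A.2 and Jensen's inequality,

$$\limsup_n\Big|\frac{L_{f,n}(\pi)}{n^\alpha}-\int g_n\Big|\le C\Big(\int f\,\iota_K(mf)+\frac1K\Big)^{c\alpha}.$$

By (8) and Lemma A.3,

$$\limsup_n\Big|\int g_n-\int\omega f^\alpha H_\pi(\lceil nf\rceil)\Big|\le C\int f^\alpha\min\{1,(mf)^{-c/8}\},$$

where integrands containing $f$ are taken to be zero on $\{f=0\}$. Let $m\to\infty$ and then $K\to\infty$. Both right sides vanish by dominated convergence. Since the sequence $\pi_n$ was arbitrary,

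$$\sup_{\pi\in\mathcal P}\Big|\bar L_{f,n}(\pi)-\int H_\pi(\lceil nf(z)\rceil)\,\sigma_f(dz)\Big|\to0.\tag{9}$$

For scale-free policies this is (3). For the uniform density it says that $\sup_\pi|J_\pi(N)-H_\pi(N)|\to0$. Dominated convergence then lets us replace $H_\pi$ by $J_\pi$ in (9), which proves (2). □

### A.6 Proof of Theorem 3

**Upper bound.** It suffices to prove (4) with $C\varepsilon^c$ in place of $\varepsilon$, for $\varepsilon<1$. Let $\mu$ have density $f$, and subdivide the unit square dyadically. Write $b^+$ for the parent of a dyadic square $b$.

Put $K=\lceil1/\varepsilon\rceil$. Choose $m$ so large that, whenever $u=\nu s^2\ge m/5$, we have $\iota_K(u)\le\varepsilon$ and the error in Lemma A.3 is at most $\varepsilon$. At size $n>m$, the blocks are the dyadic squares $b$ with

$$n\mu(b)\le m<n\mu(b^+).\tag{10}$$

They form a finite partition, because $\mu$ has a density.

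For a square $b$ of positive mass, let $\delta_\ell(b)$ be the Kullback–Leibler divergence from uniform of the conditional masses of its $4^\ell$ subsquares. Call $b$ *flat* if $\delta_\ell(b)\le\delta$. For $\ell\ge1$ and $\delta\le1/200$, Pinsker's inequality shows that each child of a flat square has at least a fifth of its mass. A block with a flat parent therefore has $u_b:=n\mu(b)\in[m/5,m]$.

*Step 1: blocks with flat parents.* We claim that $\ell$, $\delta$, $s_0\le\varepsilon$ and $n_0$ can be chosen, independently of $f$, so that the following holds. If $n\ge n_0$ and a block $b$ has side at most $s_0$ and a flat parent, then:

(a) its expected number of insecure customers is at most $2\varepsilon u_b$;

(b) if it is at distance at least $\varepsilon$ from the depot, its expected number of routes is within $2\varepsilon u_b$ of $H_\pi u_b$, for every $\pi\in\Pi$.

Suppose not. Take counterexamples with $\ell,n\to\infty$ and $\delta,s_0\to0$. Pass to a subsequence along which $u_b\to u\in[m/5,m]$ and, for (b), the depot directions converge to one vector. Rescale the blocks to the unit square. By Pinsker's inequality their conditional laws converge weakly to uniform. Their customers therefore converge in law to a Poisson process with mean $u$. By Skorokhod's theorem we may assume almost sure convergence, with identical demands.

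Almost surely the limit has no ties among distances to other customers or to the boundary. Eventually, then, the insecure customers agree with those of the limit, and so do the neighbor lists within every subset. Only finitely many views occur on a given instance. Scale invariance, equicontinuity and Assumption 3 show that the total variation distance between the run and the frozen run on the limit tends to zero, uniformly over $\Pi$. The customer counts have bounded second moments, so the differences of expectations also tend to zero. This contradicts the choice of $m$ and proves the claim.

Consequently, every such block has expected length within $C\varepsilon u_b$ of $2H_\pi n\int_b|z|\,d\mu$. Away from the depot this follows from (b), since each route has length within $Cs_0$ of $2|z|$ for every $z\in b$. Within distance $\varepsilon$ of the depot, both quantities are at most $6\varepsilon u_b$, because $0\le H_\pi\le1$.

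*Step 2: counting octaves.* Let $D_j=\sum_b\mu(b)\log(4^j\mu(b))$, summed over squares of level $j$. These numbers increase from $D_0=0$ and are at most $D$. The chain rule gives $\sum_b\mu(b)\delta_\ell(b)=D_{j+\ell}-D_j$ at level $j$. Summing over $j$ yields

$$\sum_{b\text{ not flat}}\mu(b)\le\ell D/\delta.$$

By (10), a square $b$ of positive mass is a block in at most $2+\log_2(\mu(b^+)/\mu(b))$ octaves. The entropy of four children is at most two bits. Hence, for each parent $p$,

$$\sum_{b:\,b^+=p}\mu(b)\Big(2+\log_2\frac{\mu(p)}{\mu(b)}\Big)\le4\mu(p).$$

Let $a_n$ be the mass of the blocks whose parents are not flat. The two displays show that the maxima of $a_n$ over the octaves sum to at most $4\ell D/\delta$. So $a_n\le\varepsilon$ outside at most $4\ell D/(\delta\varepsilon)$ octaves.

*Step 3: assembling the blocks.* At most $s_0^{-2}$ blocks have side above $s_0$. Their total mass is at most $m/(ns_0^2)$. Discard a number of initial octaves, independent of $f$, so that this mass is at most $\varepsilon$ and $n\ge n_0$.

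At every remaining size, the blocks not covered by Step 1 have mass at most $2\varepsilon$. They contribute at most $C\varepsilon n$ to the expected length, and $\mathbb E\,\mathrm{cut}_K\le4\varepsilon n$ overall. Theorem 1 and Lemma A.2 now give (4) with error $C\varepsilon^c$.

**Lower bound.** Take unit demands, $Q=2$, $k=2$, $R=1$ and $w=1$. Let $\vartheta$ be the angle at the seed between its two nearest active neighbors. With probability $|\sin\vartheta|$, serve the seed together with the nearer one. Otherwise, or if there are fewer than two neighbors, serve it alone. This policy is scale-free and continuous.

We first show that $H_\pi\le1-c_0$ for some $c_0>0$. A unit-intensity Poisson process contains a positive density of triples whose side lengths lie in $[1,1.1]$ and which are at distance above $2$ from all other customers. Consider the first move that serves a member of such a triple. If its seed is outside the triple, the move serves a pair. If its seed is inside, it serves a pair with probability at least $1/2$. A pair meets at most two triples, so pairs have positive density. Each pair saves one route, which proves the claim.

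Now let $f$ be uniform on $[0,1]\times[0,e^{-D}]$, so that its divergence is $D$. Let $n\le e^{D/4}$. With probability at least $1-1/n$, all first coordinates differ by at least $n^{-3}$. Every segment between customers then has slope at most $n^3e^{-D}\le1/n$ in absolute value, so $|\sin\vartheta|\le2/n$ at every move. The expected number of pairs is therefore at most $3$, and

$$L_{f,n}(\pi)/n\ge2\int|z|f-O(1/n).$$

Since $\int|z|f\ge1/2$, the left side of (4) is at least $c_0-O(1/n)$. With $\varepsilon=c_0/2$, the inequality fails for all $n$ between a constant and $e^{D/4}$. This range spans at least $D/3-O(1)$ octaves. □

### A.7 Proof of Theorem 4

Both policies use $w=1$ and act on $W=\{x\}\cup N(x,U)$. They ignore the depot directions and break ties using the order of distances from the seed. Hence they belong to $\mathcal P_0$. By (3), it suffices to analyze uniform instances in the unit square.

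**CVRP.** Serve all of $W$ with the fewest possible vehicles. The successive sets $W$ do not depend on the demands. So each full set needs $B_{k+1}$ routes in conditional expectation, and at most one set is not full. Each route has length at most $\frac2{|W|}\sum_{y\in W}|y|+Cr$, where $r$ is the radius of the move. The radii sum to at most $C\sqrt n$ by Lemma A.2. The expected length is therefore at most

$$\frac{B_{k+1}}{k+1}\cdot2n\,\mathbb E|z|+C\sqrt n,$$

where $z$ is uniform in the square. This proves the CVRP bound.

**TSP.** In this part all implied constants are absolute. Let $S$ be the set of isolated members of $W$. A move has three stages.

1. If $|S|\ge2$, join $S$ by a shortest Hamiltonian path.
2. If the seed has no new edge, join it to the nearest active member of $W$ in another fragment.
3. While two active members of $W$ lie in different fragments, join the closest such pair.

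Afterwards at most two members of $W$ are active. A move with $|W|=k+1$ deactivates at least $k-1$ customers, and a move with smaller $W$ finishes the run. So there are $T\le n/(k-1)+1$ moves.

Let $r_i$ be the radius of move $i$, and let $j_i\ge1$ count the active members of $W$ after its first stage. Suppose $W$ initially has $e_i$ non-isolated members. Then $j_i\le e_i+2$, and the total number of non-isolated active customers increases by at most $2-e_i$. That number starts at zero and stays nonnegative. Hence $\sum_ie_i\le2T$ and $\sum_ij_i\le4T$.

*Cost of stages 2–3.* Among $j\ge3$ points in a disk of radius $r_i$, some three are within $O(r_i/\sqrt j)$ of one another. Two of these belong to different fragments. At most one member of $W$ is isolated after stage 1, so each later edge deactivates a member. These stages therefore cost $O(r_i\sqrt{j_i})$.

*Cost of stage 1.* Let $Y$ be the current set of isolated customers, and write $\mathrm{OPT}$ for optimal tour length. The set $S$ is the intersection of $Y$ with the closed disk of radius $r_i$ about the seed. We use the patching inequality

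$$\mathrm{OPT}(S)+\mathrm{OPT}(Y\setminus S)\le\mathrm{OPT}(Y)+O(r_i).$$

It is trivial if either set is empty. Otherwise, enlarge the circle slightly so that it crosses an optimal tour of $Y$ transversally. The circle and the tour pieces inside it form a connected graph whose odd vertices lie on the circle. Doubling some arcs makes this graph Eulerian. The same holds outside, and shortcutting proves the inequality.

Since $\mathrm{OPT}$ is monotone under deletion of points, the inequality telescopes. All first stages together cost at most $\mathrm{OPT}(X)+O(\sum_ir_i)$.

*The radii.* Cover the square by $O(t^{-2})$ cells of diameter at most $t$. After a move of radius above $t$, the cell of its seed has at most two active customers. So each cell hosts at most five such moves. The $i$th largest radius is therefore $O(i^{-1/2})$, and $\sum_ir_i^{3/2}=O(T^{1/4})$. By Hölder's inequality and $j_i\le k+1$,

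$$\sum_ir_i\sqrt{j_i}\le\Big(\sum_ir_i^{3/2}\Big)^{2/3}\Big(\sum_ij_i^{3/2}\Big)^{1/3}=O\big(k^{1/6}\sqrt T\big).$$

For $n\ge k$, the total length is thus at most $\mathrm{OPT}(X)+O(k^{-1/3}\sqrt n)$. Take expectations, divide by $\sqrt n$, and let $n\to\infty$. □

### A.8 Proofs for Section 6

*Corollary 2.* For every $v\in[v_1,v_2]$, some $N_i\le\lceil nv\rceil$ satisfies $1-N_i/\lceil nv\rceil\le\eta+o(1)$, uniformly in $v$. Combine Proposition 1 with (2). For the converse, apply (2) to the density that equals $v_1(1+\eta)^i$ on a square of the appropriate area. □

*Corollary 3.* Put $s_g=\int\omega f_g^\alpha$ and $s_{\min}=\min_gs_g>0$. Take any $\pi\in\Pi$ with $H_\pi\le H_{\hat\pi_n}$. By (3), uniformly in this choice and for every $g$,

$$L_g(\hat\pi_n)\ge L_g(\pi)+n^\alpha\big[s_{\min}(H_{\hat\pi_n}-H_\pi)-o(1)\big].$$

This inequality is unaffected by adding constants to the $L_g$. The two defining properties of an aggregator transfer it to $\Phi_n$. Near-minimality then forces $H_{\hat\pi_n}\le\inf_{\pi\in\Pi}H_\pi+o(1)$. Applying (3) to $f$ finishes the proof. □

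*Corollary 4.* By Theorem 4, choose $k$ with $\inf_{\pi'\in\mathcal P_0}H_{\pi'}\le H^\star+\varepsilon$. By (3) for the uniform density, choose $N_0$ with $|J_{\pi'}(N_0)-H_{\pi'}|\le\varepsilon$ throughout $\mathcal P_0$. The hypothesis then gives $H_\pi\le H^\star+4\varepsilon$. By (3), the limiting ratio is $H_\pi/H^\star$ for every density of bounded support. □

*Proposition 2.* Let $Q=8$. Client 1 has uniform locations in the unit square and all demands equal to $3$.

In the first example, client 2 has the same location law and all demands equal to $4$. The demand of the seed identifies the client.

In the second example, client 2 has demands $3$ and is uniform on a circle about the depot. The radius equals client 1's mean depot distance. Take $k=3$, and test whether the seed and its three neighbors lie on one circle. Almost surely this identifies the client in all but the last three moves.

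Both tests are scale-free. In both examples a vehicle holds at most two customers, and any two fit. Let $\pi_\theta$, for $\theta\in[0,1]$, use $w=1$. It serves the seed with its nearest neighbor with probability $\theta$ on client 1 and $1-\theta$ on client 2. Otherwise it serves the seed alone.

With pairing probability $p$, Wald's identity gives $n/(1+p)+O(1)$ expected routes. The normalized costs therefore converge, uniformly in $\theta$, to $1/(1+\theta)$ and $1/(2-\theta)$. For the square this follows from Lemma A.3 and (3). For the circle it follows from Lemma A.2, since all depot distances are equal.

The two clients have the same normalization, and both normalized optima tend to $1/2$. The function $15/(1+\theta)+1/(2-\theta)$ is strictly decreasing on $[0,1]$. So ERM selects $\theta=1$ in the limit, with worst-client ratio $2$. The worst-group objective selects $\theta=1/2$, with ratio $4/3$. □
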